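# Maintaining an Approximate Equilibrium of a Zero-Sum Imperfect Information Game Under One-Sided Grafting in Nearly Linear Total Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows how to keep a two-player zero-sum game with perfect recall solved while its abstraction is refined. A *graft* gives one player new actions, followed by new subtrees. If all grafts go to the same player, we restore an $\epsilon$-equilibrium of the whole game after every graft in total time $\tilde O(N/\epsilon^3)$, where $N$ is the final size of the game. The algorithm is deterministic, uses linear space, and needs no assumption on depth or on the amount of hidden information. Under the Orthogonal Vectors Hypothesis, one-sidedness, amortization and a polynomial dependence on $1/\epsilon$ are all necessary.

## Introduction

Large games of imperfect information are usually solved in stages. A coarse abstraction is solved first, and selected subtrees are then given more actions or finer information. Jackson (2014) proposed two tests for a method that re-solves a subtree: it should produce an equilibrium of the whole game, and its cost should be proportional to the size of the subtree. He noted that the equilibrium guarantee is lost once the abstraction changes, although this is the case that matters in practice.

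Later methods guarantee that re-solving does no harm, but they do not in general reach an equilibrium of the refined game. To our knowledge, the best guarantee for reaching one after every refinement comes from running a solver on the whole game each time. For a long sequence of small refinements this takes quadratic time.

We show that the equilibrium guarantee and the time bound can be had together, in the amortized sense, when the refinements all go to one player. Each refinement then costs its own size times $\tilde O(1/\epsilon^3)$, and it leaves us with an $\epsilon$-equilibrium of the entire refined game. Refinements may be nested, may share the opponent's information sets with the old game, and may be chosen after looking at the current strategies.

We also show, under a standard hypothesis, that the restrictions cannot be dropped. If the two players are refined alternately, then solving from scratch at every alternation is essentially optimal. A single tiny refinement can take almost linear time, so the bound must be amortized. The dependence on $1/\epsilon$ cannot be made logarithmic.

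## Extensive Games

We consider finite two-player zero-sum games with perfect recall. The *size* of a game is its number of histories, and $Z$ is the set of terminal histories. Player 1 maximizes a payoff $u(z)\in[0,1]$ and player 2 minimizes it. We write $V(\Gamma)$ for the value of $\Gamma$, and $\pi_c(z)$ for the product of the chance probabilities leading to $z$.

**Definition 1.** *The **decision tree** $T_i$ of player $i$ has three kinds of nodes: the player's sequences, the player's information sets, and the terminal histories. Its root is the empty sequence. The children of an information set $I$ are the sequences $Ia$. The children of a sequence $s$ are the information sets and terminal histories at which player $i$'s sequence is $s$.*

Both trees have leaf set $Z$. We represent strategies by realization plans (von Stengel 1996), written $x$ for player 1 and $y$ for player 2. Thus $x(v)$ is the product of player 1's action probabilities on the path to $v$ in $T_1$, and

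$$u(x,y)=\sum_{z\in Z}\pi_c(z)u(z)x(z)y(z).$$

**Definition 2.** *A profile $(x,y)$ is an **$\epsilon$-equilibrium** if $\max_{x'}u(x',y)-\min_{y'}u(x,y')\le\epsilon$.*

Our algorithm's time is counted in operations on real numbers, including powers. The notation $\tilde O$ hides factors polynomial in $\log(N/\epsilon)$.

## Grafting Problem

**Definition 3.** *A **graft for player $i$** adds new actions at some information sets of player $i$, together with arbitrary new subtrees following those actions. New histories may join the opponent's existing information sets, provided that perfect recall is preserved. The **size** of the graft is the number of new histories.*

Adding a bet size for one player, with all the play that follows it, is a graft.

Refining one player's card abstraction can also be expressed as a graft. Let $T$ be a subtree, closed under descendants and information sets, in which player 2's information sets are to be split while keeping perfect recall. Add one action at each of player 2's earliest information sets in $T$. From a history $h$, this action leads to a copy of the tree rooted at $h$. In the copy player 2 has the finer information, and each player 1 history shares the information set of its original. The result is strategically equivalent to the refined game, and the graft has size at most $|T|$.

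In the *grafting problem* we receive a game $\Gamma_0$ and then a sequence of grafts producing $\Gamma_1,\dots,\Gamma_k$. We must solve each $\Gamma_j$ before seeing the next graft. A *phase* is a maximal run of consecutive grafts for the same player.

**Theorem 1.** *Let $0<\epsilon\le1$. Let $N$ be the size of $\Gamma_k$, let $r\ge1$ bound the number of phases, and let $\Delta=\sum_j|V(\Gamma_j)-V(\Gamma_{j-1})|$. There is a deterministic algorithm that, after receiving each $\Gamma_j$, holds an $\epsilon$-equilibrium of $\Gamma_j$ and an estimate of $V(\Gamma_j)$ within $\epsilon$. Any action probability can be read in time polylogarithmic in $N$. The algorithm uses $O(N)$ words of memory and total time*

$$\tilde O\!\left(N\left(\frac r{\epsilon^2}+\frac{\Delta}{\epsilon^3}\right)\right).$$

*In particular, if all grafts go to one player, the total time is $\tilde O(N/\epsilon^3)$.*

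The last statement follows because the value is then monotone, so $\Delta\le1$. The algorithm does not need to know $N$, $r$ or $\Delta$.

For example, suppose player 1 is unabstracted and player 2's abstraction is refined one subtree at a time. After every step, player 2's strategy is within $\epsilon$ of the least exploitable strategy that the current abstraction can express.

## Approaches to Decomposition

### Re-solving Subtrees

Strategy grafting (Waugh, Bard, and Bowling 2009) lets one player's strategy vary in part of the game, against an opponent who is free everywhere. Jackson (2014) reduces the cost by keeping only the subtree and the path leading to it.

Safe re-solving ensures that the new strategy is no more exploitable than the old one (Burch, Johanson, and Bowling 2014; Brown and Sandholm 2017; Kubíček, Lisý, and Sandholm 2026). Brown and Sandholm also bound exploitability in terms of the error in estimated equilibrium values.

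These methods freeze the player's strategy outside the subtree, so they cannot solve the grafting problem. Take rock-paper-scissors without scissors, where player 1 plays paper, and give scissors to player 2. The graft contains no decision of player 1, yet player 1's strategy must change.

### Solving the Whole Game Again

A solver can be warm-started, or allowed to continue after actions are added (Brown and Sandholm 2015; 2016). These methods have the same aim as ours, but they give no bound proportional to the size of the addition.

For a fixed game of depth $H$, Fiegel et al. (2023) find an $\epsilon$-equilibrium from $\tilde O(HA/\epsilon^2)$ sampled plays, where $A$ is the total number of actions. Theorem 1 handles an entire one-sided sequence of games with the same nearly linear dependence on size.

### Dynamic Linear Programming

The closest technical precedent is due to Bhattacharya, Kiss, and Saranurak (2023). They maintain an approximate solution of a mixed packing-covering program under relaxing updates in amortized time $\tilde O(1/\epsilon^3)$. They also prove conditional lower bounds for fully dynamic and for worst-case updates. They build on the greedy method of Young (2001; 2014), which raises a variable when its smoothed marginal cost is small relative to its benefit. We use that rule, together with their observation that earlier greedy steps remain valid after a relaxation.

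Their theorem does not cover extensive games. The sequence-form program has coefficients of both signs, and the normal form is exponentially large. In the notation below, they treat a maximum and a minimum of linear forms, whereas a game gives formulas with arbitrarily many alternations. Our main task is to smooth these formulas while keeping them shallow as they grow.

## Our Approach

We work in *epochs*. An epoch discards earlier work, starts from the current game, and sets $M$ to twice that game's size. A graft that begins a new phase, or takes the size above $M$, becomes part of the starting game of a new epoch. There are $O(r+\log N)$ epochs.

Within an epoch we may assume that all grafts go to player 2. Otherwise we exchange the players and replace $u$ by $1-u$.

### The Value as a Ratio

Define

$$c(z)=\pi_c(z)(1+u(z))+\frac{\epsilon}{40M},\qquad U(x,y)=\sum_z c(z)x(z)y(z).$$

Then

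$$1+u(x,y)\le U(x,y)\le 1+u(x,y)+\epsilon/40. \tag{1}$$

Let $V^+\in[1,3]$ be the value of the game with payoff $U$. We use three formulas, each evaluated from the leaves to the root.

| Formula | Tree | At a leaf $z$ | At a sequence | At an information set |
|---|---|---|---|---|
| $F(w)$ | $T_1$ | $c(z)w(z)$ | sum | max |
| $G(w)$ | $T_2$ | $w(z)$ | min | sum |
| $K(t)$ | $T_1$ | $t(z)$ | max | sum |

A subscript denotes the value at a node. The formula $F$ is the usual best-response recursion, so $F(y)=\max_xU(x,y)$. Apart from the factors $c(z)$, $F$ and $K$ are the dual treeplex norms of Fan, Kroer, and Farina (2024).

For positive vectors $w$ and $t$, let $y^w$ play $a$ at $I$ with probability $G_{Ia}(w)/G_I(w)$, and let $x^t$ play $a$ at $I$ with probability $K_{Ia}(t)/K_I(t)$. We will see that $y^w$ concedes at most $F(w)/G(w)$.

The algorithm reduces this ratio by *increasing* weights $w(z)$. A graft for player 2 only adds terms to sums in $F$ and $G$. Intermediate values therefore move in one direction, and each can change appreciably only a limited number of times in an epoch.

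### Balanced Circuits

The formulas may be very deep, so we replace them by shallow circuits. We count the inputs, which are indexed by $Z$, among the gates. An input is *below* a gate if there is a directed path from the input to the gate. We write $\vee$ for the formula's max or min operation.

**Lemma 1.** *For some $D=O(\log^3M)$, each formula can be maintained throughout an epoch as a circuit of size $O(M)$, with total construction time $\tilde O(M)$ and the following properties.*

1. *Apart from inputs, the gates are binary sums, binary $\vee$ gates, and **ports**, which may have any number of operands. An empty port has value $0$.*
2. *Each input is below at most $D$ gates. The value of any node of the formula can be computed from $O(\log M)$ gate values.*
3. *A graft attaches new subcircuits to ports and then triggers **rebuilds**. A rebuild replaces the subcircuit for a complete subtree by an equivalent one. That subcircuit feeds a single port or is the whole circuit.*
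4. *Each input takes part in fewer than $D$ rebuilds, and the set of gates above it changes only in those rebuilds.*
5. *In the circuits for $F$ and $G$, ports are sums, and each operand of a $\vee$ gate has an input below it.*

### Smoothing

Fix $\gamma\le1/40$, and put

$$p=\frac{D^2}{\gamma},\qquad \delta=\frac{\gamma}{2(p+1)D}.$$

In the circuits for $F$ and $G$, replace

$$\max(a,b)\ \text{ by }\ (a^p+b^p)^{1/p},\qquad \min(a,b)\ \text{ by }\ (a^{-p}+b^{-p})^{-1/p}.$$

Equivalent circuits need not remain equivalent after smoothing, so a rebuild could disturb all the values above it. To prevent this, we give each input of each smoothed circuit a *multiplier*, initially $1$. After a rebuild, we scale the multipliers of the rebuilt subcircuit by the common factor that restores its previous output at the current $w$.

Call the resulting functions $\tilde F$ and $\tilde G$, and let $\rho=\tilde F(w)/\tilde G(w)$.

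By the chain rule, a derivative with respect to $w(z)$ is the coefficient of $w(z)$ at its input, times a sum over paths from that input to the output. Each path contributes a product of edge factors. An edge from an operand of value $a$ to a gate of value $v$ has factor

$$1\ \ \text{(sum)},\qquad (a/v)^{p-1}\ \ \text{(smoothed max)},\qquad (v/a)^{p+1}\ \ \text{(smoothed min)}. \tag{2}$$

We maintain gate values exactly and derivatives lazily. Each gate has a *mark*. The mark is set to the gate's value when the gate is created, and again whenever the value exceeds $e^\delta$ times the mark.

Let $f(z)$ and $g(z)$ be the path expressions for $\partial_z\tilde F$ and $\partial_z\tilde G$ with marks in place of values. Whenever a mark is set, we recompute these estimates for all inputs below that gate.

### The Algorithm

The only optimization step is the following loop.

> **Settle.** While some $z$ satisfies $f(z)\le e^{-4\gamma}\rho\,g(z)$, *raise* $z$: multiply $w(z)$ by $e^\delta$, and update the values, marks and estimates.

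An epoch begins with $w(z)=M/\epsilon$ for every $z$. It proceeds in *stages*, with $\gamma$ starting in $(1/80,1/40]$ and halving until it equals $\epsilon/40$. Each stage keeps the current weights, builds the smoothed circuits afresh, and runs Settle.

The last stage continues for the rest of the epoch. When a graft arrives, we give its terminal histories weight $1$, update the circuits, marks and estimates, and run Settle again.

The reported profile is $(x^{f/c},y^w)$, where $f/c$ is the coordinatewise quotient. The reported value is $\rho-1$. The first appendix proves Lemma 1 and Theorem 1.

## Lower Bounds

The Orthogonal Vectors Hypothesis concerns the problem of deciding whether two sets of $n$ vectors in $\{0,1\}^{C\log n}$ contain an orthogonal pair. It states that for every $\tau>0$ there is a $C$ for which no randomized algorithm solves this problem in time $O(n^{2-\tau})$. It follows from the randomized Strong Exponential Time Hypothesis (Williams 2005).

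**Theorem 2.** *Assume the Orthogonal Vectors Hypothesis, and fix $0<\alpha\le1$ and $\beta>0$. None of the following algorithms exists, even if it may be randomized, need only report the value, and is given only games of depth at most five.*

1. *An algorithm with error $1/5$ that handles at most $N^\alpha$ phases in total time $O(N^{1+\alpha-\beta})$.*
2. *An algorithm with error $N^{-\alpha}$ that handles one phase in total time $O(N^{1+\alpha-\beta})$.*
3. *An algorithm with error $1/5$ that, after polynomial-time preprocessing of $\Gamma_0$, handles one graft of size at most $\log N$ in time $O(N^{1-\beta})$.*

Since $\Delta\le r$, Theorem 1 gives time $\tilde O(rN)$ for constant $\epsilon$. Part 1 shows that this exponent is optimal for every $r=N^\alpha$. The proof is in the second appendix.

## Implementation

The circuits contain no subtraction, but our analysis assumes exact arithmetic and does not treat rounding. We have not optimized the logarithmic factors, which are large, and we report no experiments. Memory is linear in the current game: it is the amortized work that is proportional to the graft. For one-sided grafts, the best exponent of $1/\epsilon$ remains open between our conditional lower bound of $1$ and our upper bound of $3$.

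## Appendix One: Proof for Our Approach

We first construct the circuits. The construction combines formula balancing (Brent 1974), heavy paths (Sleator and Tarjan 1983) and the logarithmic method (Bentley and Saxe 1980).

*Proof of Lemma 1.* Call a node *open* if a graft for player 2 can give it a new child. The open nodes are the information sets of $T_2$ and the sequences of $T_1$. In $F$ and $G$ they are all sums.

**Generations.** Partition the nodes of the tree into generations by time of creation. The starting tree is one generation, and each graft creates a new one. After attaching it, merge the two youngest generations repeatedly, as long as the older is at most twice as large as the younger.

Afterwards each generation is more than twice as large as the next, so there are $O(\log M)$ generations. When a previously existing generation is merged, its size grows by a factor of at least $3/2$. Each node is therefore involved in merging during only $O(\log M)$ grafts.

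A *component* is a maximal connected set of nodes in one generation. A child is never older than its parent, so a path from the root meets $O(\log M)$ components. For the same reason, the components of the youngest generation are complete subtrees.

**The circuit for a component.** Give each open node one extra child, its port. The port applies that node's operation to the outputs of the younger components attached there. Treat the ports as leaves and rewrite the component as a binary formula.

Divide this formula into heavy paths by following, from each node, a child with the most leaves. A path from the component's root meets $O(\log M)$ heavy paths.

Consider a heavy path $v_1,\dots,v_m$ ending at a leaf $v_m$, and identify nodes with their values. Then $v_j=\phi_j(v_{j+1})$, where $\phi_j(t)$ is $s_j+t$ or $s_j\vee t$, and $s_j$ is the other child of $v_j$. Both maps have the form

$$t\mapsto(a+t)\vee b,$$

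with $a$ or $b$ absent. An absent $a$ stands for $0$, and an absent $b$ for the infinite neutral element of $\vee$. Such maps compose by the rule

$$(a,b)\circ(a',b')=\bigl(a+a',\ (a+b')\vee b\bigr).$$

Compose the $\phi_j$ in a balanced binary tree, simplifying away absent operands, and apply the result to $v_m$. This takes $O(m)$ gates, of which $O(\log M)$ lie above any one $s_j$ or above $v_m$. Any $v_j$ can be recovered from $O(\log M)$ stored pairs.

Multiplying the numbers of components, heavy paths and gates per path gives $O(\log^3M)$ gates above an input. This proves properties 1 and 2.

**Rebuilds.** When the merging caused by a graft is finished, rebuild each component of the merged generation. The root of such a component was already the root of a component, so the old and new subcircuits feed the same port or are both the whole circuit. A component is rebuilt only together with everything below it. The bound on merging now gives properties 3 and 4 and the construction time.

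**Positivity.** Every internal node was created together with at least one child, so it has a terminal history below it in its own component. In the binary formula, therefore, only a port can have no input below it.

In $F$ and $G$, ports occur only as operands of sums. Hence every $b$ that is present has an input below it. So does the operand $a+v_m$ of the final $\vee$ gate: if $v_m$ is a port, its sibling contributes to $a$. This proves property 5. □

**Lemma 2.** *Let $w,t>0$.*

1. *$G(y)=1$ for every realization plan $y$ of player 2.*
2. *$V^+\le\max_xU(x,y^w)\le F(w)/G(w)$.*
3. *$K(t)\,x^t(z)\ge t(z)$ for all $z$.*
4. *There is a vector $w'\ge0$ with $F(w')=1$ and $K(t)=\sum_zt(z)c(z)w'(z)$.*

*Proof.* Induction from the leaves gives $G_v(y)=y(v)$ at every node, which is part 1.

For part 2, we show $G(w)y^w(v)\le G_v(w)$ by induction from the root. Passing from a sequence to a child leaves the left side unchanged and does not decrease the right side. Passing from $I$ to $Ia$ multiplies both sides by the same factor. Thus $G(w)y^w(z)\le w(z)$ for all $z$. Since $F$ is monotone and homogeneous, $G(w)F(y^w)\le F(w)$.

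Part 3 is the same induction with the inequality reversed.

For part 4, start at the root of $T_1$. Select a child attaining the maximum in $K$ at every selected sequence, and all children at every selected information set. Then $K(t)$ is the sum of $t(z)$ over the selected leaves. Put $w'(z)=1/c(z)$ on those leaves and $w'(z)=0$ elsewhere. In $F(w')$, every selected node has value $1$ and every other node has value $0$. □

**Lemma 3.** *The following hold throughout a stage.*

1. *$\tilde F$ and $\tilde G$ are monotone and homogeneous of degree one. $\tilde F$ is convex and $\tilde G$ is concave. As functions, they are within a factor $e^\gamma$ of $F$ and $G$ respectively.*
2. *A gate of a smoothed circuit is positive exactly when an input is below it. Its value never decreases while the gate exists.*
3. *$f(z)$ and $g(z)$ are positive and within a factor $e^\gamma$ of $\partial_z\tilde F$ and $\partial_z\tilde G$. This holds at the current $w$ and along the whole segment traversed by the next raise.*

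*Proof.* Every gate operation is monotone and homogeneous. Those in $\tilde F$ are convex and those in $\tilde G$ are concave. These properties pass to the compositions.

Smoothing changes one gate by a factor of at most $2^{1/p}$, always in the same direction within a circuit. A smoothed subcircuit therefore lies on a fixed side of the exact subcircuit with the same multipliers, within a factor $e^{D/p}$.

The old and new subcircuits in a rebuild approximate the same exact function. The correcting factor thus lies in $[e^{-D/p},e^{D/p}]$. Each multiplier is corrected at most $D-1$ times, so the total distortion, including smoothing, is at most $e^{D^2/p}=e^\gamma$. This proves part 1.

Positivity in part 2 follows by induction from property 5 of Lemma 1. Raising a weight or attaching an operand to a port cannot decrease any value. A corrected rebuild leaves every surviving gate outside the rebuilt subcircuit unchanged. We regard the gates inside it, including its inputs, as newly created.

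For part 3, a raise increases each gate value by a factor of at most $e^\delta$. Along the raise, each value therefore lies between its mark and $e^{2\delta}$ times its mark. Each factor in (2) is then within a factor $e^{2\delta(p+1)}$ of its estimate. A path has at most $D$ edges, so its product is within a factor $e^\gamma$ of its estimate. All terms are positive, so the same holds for their sum. □

**Lemma 4.** *When Settle stops,*

$$e^{-8\gamma}\rho\ \le\ \min_yU(x^{f/c},y)\ \le\ V^+\ \le\ \max_xU(x,y^w)\ \le\ \frac{F(w)}{G(w)}\ \le\ e^{2\gamma}\rho .$$

*Proof.* All but the first inequality follow from the definition of the value and Lemmas 2 and 3.

By convexity, concavity and homogeneity, every $w'>0$ satisfies

$$\langle\nabla\tilde F(w),w'\rangle\le\tilde F(w'),\qquad \langle\nabla\tilde G(w),w'\rangle\ge\tilde G(w').$$

Lemma 3 and continuity then give, for every $w'\ge0$,

$$\langle f,w'\rangle\le e^{2\gamma}F(w'),\qquad \langle g,w'\rangle\ge e^{-2\gamma}G(w'). \tag{3}$$

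The first inequality and part 4 of Lemma 2 imply $K(f/c)\le e^{2\gamma}$. Part 3 of that lemma then gives $c(z)x^{f/c}(z)\ge e^{-2\gamma}f(z)$.

Since Settle has stopped, $f(z)>e^{-4\gamma}\rho\,g(z)$ for all $z$. Hence every realization plan $y$ satisfies

$$U(x^{f/c},y)\ge e^{-2\gamma}\langle f,y\rangle\ge e^{-6\gamma}\rho\,\langle g,y\rangle\ge e^{-8\gamma}\rho\,G(y)=e^{-8\gamma}\rho. \qquad\square$$

**Lemma 5.** *Let $\Delta'$ be the total change in $V$ during the epoch. All weights remain in $[1,e^L]$, where $L=O(\log(2M/\epsilon)+\Delta'/\epsilon)$.*

*Proof.* Weights start at $1$ or more and never decrease. For the upper bound, we show that $\tilde F$ cannot grow much unless $\rho$ falls.

During a raise, $\tilde F/\tilde G$ stays within a factor $e^\delta\le e^\gamma$ of its starting value $\rho$. By Lemma 3, throughout the raise,

$$\frac{\partial_z\tilde F}{\partial_z\tilde G}\le e^{2\gamma}\frac{f(z)}{g(z)}\le e^{-2\gamma}\rho\le e^{-\gamma}\frac{\tilde F}{\tilde G}.$$

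So $\log\tilde G$ grows at least $e^\gamma\ge1+\gamma$ times as fast as $\log\tilde F$.

Consider any finite initial part of a stage. Let $\rho_0$ be the ratio at the start of the stage. Let $A$ and $B$ be the total increases in $\log\tilde F$ caused by raises and by grafts respectively. Grafts do not decrease $\tilde G$, and rebuilds change neither output. Therefore

$$\log\rho\le\log\rho_0-\gamma A+B.$$

Lemmas 2 and 3 give $\rho\ge e^{-2\gamma}V^+$ at all times, where $V^+$ refers to the current game. It follows that

$$A\le 2+\frac{\log(\rho_0/V^+)+B}{\gamma}. \tag{4}$$

We next bound $B$, which is nonzero only in the last stage. The original weights are at least $M/\epsilon$, so $F(w)\ge M/\epsilon$ and $\tilde F(w)\ge M/(2\epsilon)$.

Attaching new inputs with weight zero would leave $\tilde F$ unchanged. Being convex and homogeneous, $\tilde F$ is subadditive. Since $c(z)\le3$, giving weight $1$ to $m$ new inputs increases it by at most $3e^\gamma m\le4m$. There are at most $M$ new inputs in total, so $B\le8\epsilon$.

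Let $V_0^+$ be the value of $U$ in the epoch's starting game. Before any graft, $V^+=V_0^+$. In the last stage, (1) gives $\log(V_0^+/V^+)\le\Delta'+\epsilon/40$.

In the first stage all weights start equal, so $\rho_0\le4M$, and also $\gamma>1/80$. In any later stage, Lemma 4 applied to the preceding stage gives $F(w)/G(w)\le e^{20\gamma}V_0^+$, and hence $\rho_0\le e^{22\gamma}V_0^+$.

Substituting in (4), the first stage contributes $O(\log M)$ to the growth of $\log\tilde F$, and each later stage contributes $O(1)$. The last stage contributes a further $O(1+\Delta'/\epsilon)$. Passing between stages changes $\log\tilde F$ by $O(1)$, and there are $O(\log(2/\epsilon))$ stages.

Thus $\log F(w)=O(\log(2M/\epsilon)+\Delta'/\epsilon)$ at all times. Finally,

$$w(z)\le \frac{F(w)}{c(z)}\le\frac{40M}{\epsilon}F(w). \qquad\square$$

*Proof of Theorem 1.* By Lemma 5, each weight is raised $O(L/\delta)$ times in a stage. In particular, Settle always stops.

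**Accuracy.** In the last stage $\gamma=\epsilon/40$. By Lemma 4, inequality (1) and $V^+\le3$, the reported profile has equilibrium gap at most

$$3(e^{10\gamma}-1)+\epsilon/40\le\epsilon.$$

The same quantity bounds the error of $\rho-1$ as an estimate of $V$.

**Cost of raises.** Keep the operands of each port in a balanced tree, and keep the ratios $f(z)/g(z)$ in a heap. One input is below at most $D$ gates. It therefore takes $\tilde O(1)$ time to test the loop condition, to update the gate values after a raise, or to evaluate one path expression by dynamic programming.

**Cost of marks.** A positive gate is at least half its smallest positive operand and at most $O(M)$ times its largest operand. By Lemma 5, the logarithm of its value stays in an interval of length $O(L+D\log M)$. The value never decreases, so the gate is marked $\tilde O(L/\delta)$ times.

When a gate is marked, we find the inputs below it by searching through positive gates. Every gate visited lies above one of those inputs, so the search and the recomputations cost $\tilde O(1)$ per input.

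Each terminal history lies below at most $D^2$ gates over the whole stage, by properties 2 and 4 of Lemma 1. The total cost of marking is thus $\tilde O(MD^2L/\delta)$. This also covers the raises, the initial evaluation of new gates and the correction of multipliers.

**Reading the strategies.** We also maintain exact circuits for $G(w)$ and $K(f/c)$, at a cost of $\tilde O(1)$ for each changed input. Every action probability is a ratio of two node values in one of these formulas. By Lemma 1 it can be read in polylogarithmic time.

**Total.** Since $1/\delta=\tilde O(\epsilon^{-2})$, an epoch costs $\tilde O(M(\epsilon^{-2}+\Delta'\epsilon^{-3}))$. There are $O(r+\log N)$ epochs, each has $M\le2N$, and their values of $\Delta'$ sum to at most $\Delta$. This gives the stated time bound. The circuits and the heap occupy $O(N)$ words. □

## Appendix Two: Proof of the Lower Bounds

The reduction uses the set-disjointness protocol of Aaronson and Wigderson (2009), which Abboud, Rubinstein, and Williams (2017) introduced into fine-grained hardness of approximation.

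Let $\mathcal A$ and $\mathcal B$ be sets of $n$ vectors in $\{0,1\}^{C\log n}$. Put $s=\lceil\sqrt{C\log n}\,\rceil$ and choose a prime $q\in[20s,40s]$. Pad each vector $a$ with zeros to an $s\times s$ array $(a_{ij})$. Let $a_j$ be the polynomial over $\mathbb F_q$ of degree less than $s$ with $a_j(i)=a_{ij}$ for $i=1,\dots,s$. Write $a(t)=(a_1(t),\dots,a_s(t))$.

Let $\mathcal P$ be the set of polynomials of degree less than $2s$ that vanish at $1,\dots,s$. Since $q>s$, vectors $a$ and $b$ are orthogonal exactly when $\sum_ja_jb_j\in\mathcal P$.

Consider the following game.

1. Chance draws $t\in\mathbb F_q$ uniformly.
2. Player 1 sees $t$ and chooses $\xi\in\mathbb F_q^s$.
3. Chance tosses a fair coin.
4. On heads, player 2 chooses $(a,P)\in\mathcal A\times\mathcal P$ without seeing $t$ or $\xi$. The payoff is $0$ if $P(t)=\langle a(t),\xi\rangle$, and $1$ otherwise.
5. On tails, play enters a perfect-information subgame, the *switch* $(t,\xi)$.

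A switch is a player 2 node whose children are player 1 nodes. Initially it has one such child, with a single action paying $0$.

A graft for player 1 turns the switch *on*, giving it value $1$, by adding an action paying $1$ at its newest player 1 node. A graft for player 2 turns it *off*, giving it value $0$, by adding a fresh player 1 node whose only action pays $0$.

The game has perfect recall and depth five. Its initial size is $|\mathcal A|\,q^{O(s)}=|\mathcal A|\,n^{o(1)}$.

**Lemma 6.** *Suppose that exactly the switches $(t,b(t))$, for $t\in\mathbb F_q$, are on. The value is $1/2$ if some $a\in\mathcal A$ is orthogonal to $b$, and is at least $0.95$ otherwise.*

*Proof.* Replace each switch by its value. Given $t$, the action $b(t)$ earns at least $1/2$ and every other action earns at most $1/2$. We may therefore assume that player 1 chooses $b(t)$.

If $a$ is orthogonal to $b$, player 2 chooses $P=\sum_ja_jb_j$ and pays $0$ on heads. If no such $a$ exists, then $P\ne\sum_ja_jb_j$ for every available pair $(a,P)$. The two polynomials agree on at most a fraction $2s/q\le1/10$ of the field, so player 2 pays at least $0.9$ in expectation on heads. □

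*Proof of Theorem 2.* In each case we solve Orthogonal Vectors in time $n^{2-\tau+o(1)}$, with $\tau>0$ independent of $C$. For a randomized algorithm, we take medians over $O(\log n)$ independent copies.

**Part 1.** Divide $\mathcal B$ into groups of $m=\lfloor n^\alpha/2\rfloor$ vectors, and start a fresh game for each group. For each $b$ in the group, turn its $q$ switches on with one graft, read the value, and turn them off with another graft. By Lemma 6, error $1/5$ is enough to decide whether $b$ has an orthogonal partner.

The final size satisfies $n\le N\le n^{1+o(1)}$, and there are at most $2m\le N^\alpha$ phases. The total time is

$$O(n^{1-\alpha})\cdot n^{1+\alpha-\beta+o(1)}=n^{2-\beta+o(1)},$$

plus $n^{2-\alpha+o(1)}$ to construct the games.

**Part 2.** Use groups of $m=\lfloor n^\alpha/5\rfloor$ vectors, and divide the payoffs on heads by $m$. Replace each switch by a single player 1 node, initially with one action paying $0$. For the $j$th vector $b$ of a group, add an action paying $j/m$ at every node $(t,b(t))$. All these grafts go to player 1.

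On tails, $b(t)$ now earns at least $1/m$ more than any other action. On heads it earns at most $1/m$ less. As in Lemma 6, the value is $j/(2m)$ if $b$ has an orthogonal partner, and at least $j/(2m)+0.45/m$ otherwise. Error $N^{-\alpha}\le1/(5m)$ distinguishes these cases. The running time is as in part 1.

**Part 3.** Suppose preprocessing takes time $O(N^d)$ with $d\ge1$, and put $\theta=1/d$. Divide $\mathcal A$ into groups of $\lceil n^\theta\rceil$ vectors, repeating vectors if necessary. Preprocess one game of size $N=n^{\theta+o(1)}$ for each group. This takes total time $n^{2-\theta+o(1)}$.

For each group and each $b\in\mathcal B$, turn on the switches of $b$, read the value, and undo the memory writes. The graft has size $q=O(\sqrt{\log n})$, which is at most $\log N$ for large $n$. These steps take total time $n^{2-\theta\min(\beta,1)+o(1)}$. □
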